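\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}[1]{\mathcal{D}(#1)}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\NR}{N_{\R}}
\newcommand{\NS}{N_{\pm}}
\newcommand{\err}{\|\D{\M{A}}-\widehat{\M{D}}\|_2}

\title{Sharp Sampling Amounts for Estimating the Diagonal\\ of a Symmetric Matrix with Sparse Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallman, Ipsen, and Saibaba advise against sparse Rademacher vectors in Monte Carlo diagonal estimators. We ask how much of the loss due to sparsity is unavoidable. The task is to estimate all diagonal elements of a symmetric $n\times n$ matrix, whose rows have offdiagonal two-norm at most one, to absolute error $\epsilon$ with probability $1-\delta$. The matrix is available only through products with vectors that have at most $\lceil n/s\rceil$ nonzero elements.

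Fix $\epsilon\le 1/10$ and $\delta$, and let $s\to\infty$ with $s=n^{o(1)}$. Over all adaptive estimators, the least number of products is asymptotic to $s\ln n/\ln s$ if the nonzero elements are $\pm1$, and to two thirds of this amount if they are arbitrary. For $s=n^\alpha$ with $0<\alpha<1$, it is asymptotic to an explicit integer multiple of $s$, except at a discrete set of exponents. The lower bounds come from a switching argument on a hidden matching. For all parameter values, $s+2(\epsilon^{-2}+s)\ln(2n/\delta)$ nonadaptive products suffice, so sparsity adds only a lower order term to the known bound for dense vectors when $s=o(\epsilon^{-2})$.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65C05, 65F50, 68Q17, 68W20

\section{Introduction}
We estimate the diagonal of a symmetric matrix $\M{A}\in\R^{n\times n}$ from products
\[
\M{A}\M{x}_1,\ \ldots,\ \M{A}\M{x}_N,
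\]
where each vector $\M{x}_k$ has at most $\lceil n/s\rceil$ nonzero elements. Such a product involves only a fraction $1/s$ of the columns of $\M{A}$. The question is how the sampling amount $N$ must grow with the sparsity level $s$.

Hallman, Ipsen, and Saibaba~\cite{HIS} analyze the diagonal of the Monte Carlo estimator $\frac1N\sum_k\M{A}\M{x}_k\M{x}_k^\top$. Suppose that $\sum_{j\ne i}a_{ij}^2\le1$ for all $i$. For dense Rademacher vectors, \cite[section 5.1]{HIS} and a union bound show that
\begin{equation}\label{e_dense}
N\ge 2\epsilon^{-2}\ln(2n/\delta)
\end{equation}
samples give all diagonal elements to within $\epsilon$, with probability at least $1-\delta$. For sparse Rademacher vectors, which have $n/s$ nonzero elements on average, the variance of a sample increases by $(s-1)a_{ii}^2$ \cite[section 3.2]{HIS}. This, together with numerical experiments, leads those authors to advise against sparse Rademacher vectors.

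Their analysis concerns one estimator. We determine what the best estimator can do, when it may choose its vectors adaptively and process the products in any way.

\paragraph{Literature review.}
Monte Carlo diagonal estimators originate with Bekas, Kokiopoulou, and Saad~\cite{BKS}, and are analyzed in~\cite{BN,DM,HIS}. Amsel et al.~\cite{Amsel} prove adaptive lower bounds for the error in the Frobenius norm. Liaw et al.~\cite{Liaw} adapt these to the maximal error, in a regime where a constant fraction of $n$ products is required. Neither lower bound involves sparse vectors, and we know of no earlier lower bound for diagonal estimation that does.

Sparsity has been studied for nonadaptive sketches of a single vector~\cite{LNN,NN}. In particular, Larsen, Nelson, and Nguyen~\cite{LNN} group coordinates by the measurements that touch them, as we do. The quantity $s\ln n/\ln s$ also occurs in Katona's work on separating $n$ points by sets of size $n/s$~\cite{Katona}. These results do not apply directly here. A diagonal estimator needs only one known element of each row, it can exploit symmetry, and it can direct later products at the rows that look doubtful.

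Our estimators apply CountSketch~\cite{CCF} to the rows of $\M{A}$. This is also a form of stochastic probing~\cite{FRS}, with a random partition. We use Catoni's mean estimator~\cite{Catoni}, and we borrow from verification decoding~\cite{LM} the idea of accepting a value when randomly weighted measurements agree on it.

\subsection{Contributions and overview}
Section~\ref{s_back} defines the problem. Sections~\ref{s_sign} and~\ref{s_real} present the estimators, section~\ref{s_lower} the lower bounds, and section~\ref{s_sharp} combines them. All results concern absolute errors, for matrices whose rows have offdiagonal two-norm at most one. Let $\NR$ be the minimal sampling amount for arbitrary sparse vectors, and $\NS$ that for sparse vectors with elements in $\{-1,0,1\}$.

\begin{enumerate}
\item For fixed $\epsilon\le1/10$ and $\delta$, and $s\to\infty$ with $s=n^{o(1)}$, we find the leading constants (Theorem~\ref{t_main}):
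\[
\NS\sim\frac{s\ln n}{\ln s},\qquad \NR\sim\frac23\,\frac{s\ln n}{\ln s}.
\]
Thus nonzero elements of constant magnitude, as in sparse Rademacher vectors, cost a factor of exactly $3/2$ in this limit.

\item For fixed $\epsilon\le1/10$ and $\delta$, and $s\sim n^\alpha$, the ratios $\NS/s$ and $\NR/s$ converge to integers, except possibly at threshold exponents (Theorem~\ref{t_main}). The first steps are as follows.
\begin{center}
\begin{tabular}{c|ccc}
limit & 2 & 3 & 4\\ \hline
$\NS/s$ & $1/2<\alpha<1$ & $1/3<\alpha<1/2$ & $1/4<\alpha<1/3$\\
$\NR/s$ & $2/5<\alpha<1$ & $1/4<\alpha<2/5$ & $2/11<\alpha<1/4$
\end{tabular}
\end{center}

\item The lower bounds in items 1 and 2 allow unlimited adaptivity (Theorem~\ref{t_lower}). They are attained without adaptivity for $\NS$ (Theorem~\ref{t_score}), and with two rounds of products for $\NR$ (Theorem~\ref{t_verify}).

\item For all parameter values, sparsity adds at most $s+2s\ln(2n/\delta)$ products to~\eqref{e_dense} (Theorem~\ref{t_catoni}). For fixed $\delta$, large $n$, and $n^{-1/3}\le\epsilon\le1/10$, we determine $\NS$ and $\NR$ up to constant factors whenever $s\le\epsilon^{-2}$ or $s\ge\epsilon^{-2-\kappa}$ with fixed $\kappa>0$ (Corollary~\ref{c_order}).
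\end{enumerate}

\section{Background}\label{s_back}
We fix notation (section~\ref{s_not}), define the minimal sampling amounts (section~\ref{s_setup}), and describe the building block of our estimators (section~\ref{s_pass}).

\subsection{Notation}\label{s_not}
The diagonal part of $\M{A}$ is $\D{\M{A}}$, and the columns of the identity $\M{I}$ are $\M{e}_i$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. For positive sequences, $a\ll b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$. We consider the class
\[
\An\equiv\Big\{\M{A}=\M{A}^\top\in\R^{n\times n}:\ \max_{1\le i\le n}\sum_{j\ne i}a_{ij}^2\le1\Big\}.
\]
The maximum is the constant $K_1$ of~\cite{HIS}, and any known bound on it can be scaled to one. The diagonal is unrestricted.

\subsection{Setup for the analysis}\label{s_setup}
An \emph{estimator with $N$ products} chooses $\M{x}_1,\ldots,\M{x}_N$ in turn, each as a measurable function of a random seed and the earlier products. It returns a diagonal matrix $\widehat{\M{D}}$ with elements $\widehat a_{ii}$, and its error is
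\[
\err=\max_{1\le i\le n}|a_{ii}-\widehat a_{ii}|.
\]
Arithmetic is exact and zero vectors are allowed. The estimator is \emph{nonadaptive} if its vectors depend only on the seed.

For an integer $1\le s\le n$, a vector has \emph{sparsity level $s$} if it has at most $\lceil n/s\rceil$ nonzero elements. A \emph{sign vector} has elements in $\{-1,0,1\}$. A vector \emph{touches} coordinate $i$ if its $i$th element is nonzero.

\begin{definition}[Minimal sampling amounts]
Let $\epsilon>0$ and $0<\delta<1$. Then $\NR=\NR(n,s,\epsilon,\delta)$ is the least $N$ for which some estimator with $N$ products, all with vectors of sparsity level $s$, satisfies
\[
\Prob\big[\err\le\epsilon\big]\ge1-\delta\qquad\text{for every }\M{A}\in\An.
\]
The amount $\NS\ge\NR$ is defined in the same way for sign vectors of sparsity level $s$.
\end{definition}

\subsection{Passes}\label{s_pass}
\begin{definition}[Pass]
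A {\rm pass} over $J\subseteq\{1,\ldots,n\}$ with $b$ blocks distributes $J$ uniformly at random among $b$ blocks, whose prescribed sizes differ by at most one. It draws independent weights $g_j$, and for each block it multiplies $\M{A}$ by $\M{x}=\sum_{j\in\text{\rm block}}g_j\M{e}_j$. For $i$ in that block, the estimate of $a_{ii}$ is $y_i\equiv(\M{A}\M{x})_i/g_i$.

In a {\rm Rademacher pass} the weights are uniform on $\{-1,1\}$. In a {\rm weighted pass} they are uniform on $[-2,-1]\cup[1,2]$. A pass is {\rm full} if $J=\{1,\ldots,n\}$ and $b=s$.
\end{definition}

A full pass costs $s$ products with vectors of sparsity level $s$. Different passes always use independent randomness.

\begin{lemma}\label{l_pass}
Let $\M{A}\in\An$ and $i\in J$, and let $f\equiv y_i-a_{ii}$ be the error of a pass over $J$ with $b$ blocks.
\begin{enumerate}
\item[(i)] A Rademacher pass has $\E[f]=0$ and $\E[f^2]\le1/b$. A weighted pass has $\E[f^2]\le4/b$.
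\item[(ii)] If $|c|>\epsilon$ and $0<\eta\le\epsilon/2$, then a weighted pass has $\Prob[|f-c|\le\eta]\le64\eta/(b\epsilon^3)$.
\item[(iii)] If $b\epsilon^2\ge16$ and $\ell$ is odd, then the median of the estimates from $\ell$ Rademacher passes has error above $\epsilon$ with probability at most $(b\epsilon^2)^{-\ell/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=Z/g_i$, where $Z$ is the sum of $a_{ij}g_j$ over the other members $j$ of the block of $i$. The variables $Z$ and $g_i$ are independent. A given $j\ne i$ shares the block of $i$ with probability at most $(\lceil|J|/b\rceil-1)/(|J|-1)\le1/b$. Hence $\E[Z]=0$ and $\E[Z^2]\le\E[g_j^2]/b$. Together with $|g_i|\ge1$ this gives (i).

The event in (ii) requires $|Z|\ge\epsilon/2$, which has probability at most $16/(b\epsilon^2)$. Given $Z$, the event prescribes the sign of $g_i$, and it confines $\ln|g_i|$ to an interval of length
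\[
\ln\frac{|c|+\eta}{|c|-\eta}\le\frac{4\eta}{\epsilon}.
\]
The density of $\ln|g_i|$ is at most 2, so the conditional probability is at most $4\eta/\epsilon$.

In (iii), at least half of the passes must have error above $\epsilon$. By (i), this has probability at most $2^\ell(b\epsilon^2)^{-\ell/2}\le(b\epsilon^2)^{-\ell/4}$.
\end{proof}

\section{Sparse sign vectors}\label{s_sign}
We present two nonadaptive estimators, one for moderate sparsity (section~\ref{s_mod}) and one for high sparsity (section~\ref{s_high}). They use the same products and differ in how they combine the passes.

\subsection{Moderate sparsity}\label{s_mod}
A pass costs $s$ products, but its variance is at most $1/s$. Catoni's estimator~\cite{Catoni} turns this into a tail bound, and we include his short argument.

\begin{theorem}\label{t_catoni}
Let $\M{A}\in\An$ and $\epsilon>0$, and let $y_i^{(1)},\ldots,y_i^{(\ell)}$ come from $\ell$ full Rademacher passes, so that $N=\ell s$. Set
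\[
\psi(x)\equiv\operatorname{sign}(x)\ln(1+|x|+x^2/2),\qquad\lambda\equiv\frac{\epsilon}{1/s+\epsilon^2},
\]
and let $\widehat a_{ii}$ solve $\sum_{k=1}^\ell\psi\big(\lambda(y_i^{(k)}-\widehat a_{ii})\big)=0$. Then
\[
\Prob\big[\err>\epsilon\big]\le2n\exp\left(\frac{-N}{2(\epsilon^{-2}+s)}\right).
\]
In particular, $\NS\le s+2(\epsilon^{-2}+s)\ln(2n/\delta)$.
\end{theorem}

\begin{proof}
The function $\psi$ is odd, continuous and strictly increasing, and $e^{\psi(x)}\le1+x+x^2/2$. If $\widehat a_{ii}>a_{ii}+\epsilon$, then $\sum_k\psi(\lambda(y_i^{(k)}-a_{ii}-\epsilon))>0$. Apply Markov's inequality to the exponential of this sum. By Lemma~\ref{l_pass}(i), the probability is at most
\[
\Big(1-\lambda\epsilon+\tfrac12\lambda^2(1/s+\epsilon^2)\Big)^\ell=\Big(1-\frac{s}{2(\epsilon^{-2}+s)}\Big)^\ell\le\exp\left(\frac{-N}{2(\epsilon^{-2}+s)}\right).
\]
The lower tail is analogous. Now sum over $i$.
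\end{proof}

Unlike the bound for sparse vectors in~\cite{HIS}, this one does not depend on the diagonal of $\M{A}$. It agrees with~\eqref{e_dense} to leading order when $s\ll\epsilon^{-2}$.

\subsection{High sparsity}\label{s_high}
For large $s$, most passes are accurate, and the difficulty is to recognize one of them. If a large element $a_{ij}$ spoils a pass by sharing the block of $i$, then it is missing from the other blocks. We therefore trust the passes in which the other blocks show the most.

Choose an integer $h\ge1$ and an odd integer $r\le\ell$, and set
\[
\tau\equiv\frac{\epsilon}{h+2},\qquad\phi(y)\equiv\max\{|y|-\tau,0\}.
\]
Perform $\ell$ full Rademacher passes. The \emph{score} of a pass for coordinate $i$ is the sum of $\phi((\M{A}\M{x})_i)$ over those vectors $\M{x}$ of the pass that do not touch $i$. Let $\widehat a_{ii}$ be the median of the estimates from the $r$ passes with the highest scores, with ties broken arbitrarily.

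\begin{theorem}\label{t_score}
There is a constant $C$, depending only on $\epsilon$ and $h$, such that for every $\M{A}\in\An$ this estimator satisfies
\[
\Prob\big[\err>\epsilon\big]\le n\,C^\ell\left(s^{-(\ell-r+1)}+s^{-h(r+1)/2}\right).
\]
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\epsilon$ and $h$. The claim is trivial for $s\le C$, so we may assume that $s$, and hence $n$, is large.

Fix $i$ and one pass. Let $\rho\equiv\tau/(h+1)$. Call $j\ne i$ \emph{heavy} if $|a_{ij}|>\rho$, and \emph{light} otherwise. Let $m-1$ be the number of heavy coordinates, so that $m\le1+\rho^{-2}\le n/2$. Let $U_k$ and $Z_k$ be the sums of $a_{ij}g_j$ over the heavy and the light members of block $k$, respectively. If $f$ is the error of the pass, then its score is
\begin{equation}\label{e_score}
S=\sum_{k=1}^s\phi(U_k+Z_k)-\phi(f).
\end{equation}

\paragraph{1. Heavy coordinates.}
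Place $i$ and the heavy coordinates one at a time. A \emph{collision} occurs when one of them enters a block occupied by an earlier one. At each step this has conditional probability at most $m\lceil n/s\rceil/(n-m)\le4m/s$. Thus there is a collision with probability $O(s^{-1})$, and there are at least $h$ collisions with probability $O(s^{-h})$.

\paragraph{2. Light coordinates.}
Condition on these placements. Fix a set $K$ of at most $m$ blocks and signs $\sigma_k$, $k\in K$. Let $\chi_j$ indicate that the light coordinate $j$ lies in a block of $K$. Any $u$ of these indicators are all equal to one with probability at most $(4m/s)^u$. Average over the weights and expand the product, whose terms are nonnegative:
\begin{align*}
\E\exp\Big(\theta\sum_{k\in K}\sigma_kZ_k\Big)&=\E\prod_{j\text{ light}}\big(1+\chi_j(\cosh(\theta a_{ij})-1)\big)\\
&\le\exp\Big(\frac{4m}{s}\sum_{j\text{ light}}(\cosh(\theta a_{ij})-1)\Big)\le\exp\Big(\frac{4m\,e^{\theta\rho}}{s\rho^2}\Big),\qquad\theta>0.
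\end{align*}
The last step uses $\sum_{j\ne i}a_{ij}^2\le1$ and the fact that $(\cosh x-1)/x^2$ increases with $|x|$. Take $\theta=(\ln s)/\rho$. Markov's inequality and a union bound over the signs give
\[
\Prob\Big[\sum_{k\in K}|Z_k|>\tau\Big]\le2^me^{4m/\rho^2}s^{-(h+1)}.
\]
Apply this to the set of blocks occupied in step 1, and to each single block. With probability $1-O(s^{-h})$,
\begin{equation}\label{e_light}
\sum_{k\text{ occupied}}|Z_k|\le\tau\qquad\text{and}\qquad\max_{1\le k\le s}|Z_k|\le\tau.
\end{equation}

\paragraph{3. Scores.}
Call the pass \emph{regular} if \eqref{e_light} holds and there are fewer than $h$ collisions. Call it \emph{clean} if \eqref{e_light} holds and there is no collision. Set $F\equiv\sum_{j\text{ heavy}}\phi(a_{ij})$.

The function $\phi$ is nonnegative and 1-Lipschitz, so a clean pass has $S\ge F-\tau$. Moreover, $\phi$ vanishes on $[-\tau,\tau]$ and $\phi(u+v)\le\phi(u)+\phi(v)+\tau$. Hence \eqref{e_score} gives for a regular pass
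\[
S\le\sum_{k=1}^s\phi(U_k)+\tau-\phi(f)\le F+h\tau-\phi(f).
\]
A regular pass with $S\ge F-\tau$ therefore has $|f|\le(h+2)\tau=\epsilon$.

\paragraph{4. Combining the passes.}
Suppose that at least $r$ passes are clean and at most $(r-1)/2$ are not regular. Then the $r$ highest scores are at least $F-\tau$, and a majority of them belong to regular passes. So $|\widehat a_{ii}-a_{ii}|\le\epsilon$. By independence, the supposition fails with probability at most
\[
2^\ell\big(O(s^{-1})\big)^{\ell-r+1}+2^\ell\big(O(s^{-h})\big)^{(r+1)/2}.
\]
Now sum over $i$.
\end{proof}

With $r=1$ and $h=\ell$, a fixed number $\ell$ of passes suffices whenever $n\ll s^\ell$.

\section{Sparse vectors with random magnitudes}\label{s_real}
With random magnitudes, two spoiled passes are unlikely to be spoiled by the same amount. Close agreement among passes is then strong evidence that they are accurate. The following estimator has integer parameters $1\le q\le\ell$, $b\ge1$ and odd $\ell'\ge1$, and a tolerance $\eta$.

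\begin{description}
\item[Round 1.] Perform $\ell$ full weighted passes. Accept coordinate $i$ if some $q$ of its estimates lie in an interval of length $\eta$, and let $\widehat a_{ii}$ be the earliest of these $q$ estimates.
\item[Round 2.] Let $J$ be the set of remaining coordinates. If $|J|\le bn/s$, perform $\ell'$ Rademacher passes over $J$ with $b$ blocks and return the medians. Otherwise return arbitrary values.
\end{description}

All vectors have sparsity level $s$, and there are at most $\ell s+\ell'b$ of them.

\begin{theorem}\label{t_verify}
Let $\M{A}\in\An$, $0<\eta\le\epsilon/2$ and $b\epsilon^2\ge16$. Then this estimator satisfies
\[
\Prob\big[\err>\epsilon\big]\le n\,2^\ell\,\frac{4}{s\epsilon^2}\left(\frac{64\eta}{s\epsilon^3}\right)^{q-1}+\frac{16\,\ell}{(\ell-q+1)\,b\eta^2}+n\,(b\epsilon^2)^{-\ell'/4}.
\]
\end{theorem}

\begin{proof}
Fix $i$ and a set of $q$ passes. By Lemma~\ref{l_pass}(i), the error $c$ of the earliest has $|c|>\epsilon$ with probability at most $4/(s\epsilon^2)$. Given such a $c$, the other $q-1$ errors are independent, and Lemma~\ref{l_pass}(ii) bounds the probability that each lies within $\eta$ of $c$. Summing over $i$ and over at most $2^\ell$ sets shows that the first term bounds the probability of accepting an inaccurate value.

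If $i\in J$, then at least $\ell-q+1$ of its errors exceed $\eta/2$ in magnitude. The expected number of such errors is at most $16\ell/(s\eta^2)$. Therefore
\[
\E|J|\le\frac{16\,\ell\,n}{(\ell-q+1)\,s\eta^2},
\]
and the second term bounds $\Prob[|J|>bn/s]$. The third term follows from Lemma~\ref{l_pass}(iii), conditionally on $J$.
\end{proof}

We will take $\eta$ slightly larger than $s^{-1/2}$. Each agreeing pass after the first then contributes a factor of nearly $s^{-3/2}$, of which $s^{-1}$ is due to the positions of the nonzero elements and $s^{-1/2}$ to their magnitudes.

\section{Lower bounds}\label{s_lower}
We compute the likelihood of adaptive products with a Gaussian matrix (section~\ref{s_lik}), show that an estimator fails if it touches many coordinates too rarely (section~\ref{s_switch}), and deduce bounds on the sampling amount (section~\ref{s_amount}).

\subsection{Likelihood of adaptive products}\label{s_lik}
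Let $\M{W}$ be a symmetric random matrix with density proportional to $\exp(-4n\|\M{W}\|_F^2)$. Its elements on and above the diagonal are independent centered Gaussians, with variance $1/(8n)$ on the diagonal and $1/(16n)$ above it.

Fix a deterministic estimator. Its \emph{transcript} $T$ consists of $\M{X}\equiv[\M{x}_1\ \cdots\ \M{x}_N]$ and $\M{A}\M{X}$. Let $\M{P}$ be the orthogonal projector onto the range of $\M{X}$, and set
\[
\M{Q}\equiv\M{I}-\M{P},\qquad\Pi\M{B}\equiv\M{B}-\M{Q}\M{B}\M{Q}.
\]
The map $\Pi$ is an orthogonal projector on the space of symmetric matrices, with null space $\{\M{B}:\M{B}\M{X}=\M{0}\}$. Thus, given $\M{X}$, observing $\M{A}\M{X}$ is the same as observing $\Pi\M{A}$. The next lemma rests on a standard conditioning argument; see, for example,~\cite{SER}.

\begin{lemma}\label{l_lik}
Let $\mu$ be the distribution of $T$ when $\M{A}=\M{W}$. For a fixed symmetric $\M{B}$, the distribution of $T$ when $\M{A}=\M{B}+\M{W}$ has the density
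\[
\exp\big(8n\langle\Pi\M{A},\Pi\M{B}\rangle-4n\|\Pi\M{B}\|_F^2\big)
\]
with respect to $\mu$.
\end{lemma}

\begin{proof}
Let $\M{A}=\M{W}$. Given $T$, the matrix $\M{Q}\M{W}\M{Q}$ is a centered isotropic Gaussian on the null space of $\Pi$, with the original variance. This follows by induction on the number of products. Indeed, given the past, the next product reveals a fixed orthogonal projection of the unobserved part, and complementary projections of an isotropic Gaussian are independent.

The density of $\M{B}+\M{W}$ with respect to the distribution of $\M{W}$ is $\exp(8n\langle\M{W},\M{B}\rangle-4n\|\M{B}\|_F^2)$. The required density is its conditional expectation given $T$. It factors into the stated expression and $\exp(8n\langle\M{Q}\M{W}\M{Q},\M{Q}\M{B}\M{Q}\rangle-4n\|\M{Q}\M{B}\M{Q}\|_F^2)$, whose conditional expectation is one.
\end{proof}

\subsection{Rarely touched coordinates}\label{s_switch}
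If many rows of $\M{X}$ have few nonzero elements, then many pairs of rows are almost parallel. For such a pair, an offdiagonal element $a_{ij}$ has almost the same effect on the products as a change in $a_{ii}$ and $a_{jj}$. An adaptive estimator chooses these pairs after seeing some products. We therefore fix the transcript and compare all of its explanations.

For $0<\gamma<1$ we use the condition
\begin{equation}\label{e_large}
e^{-\gamma n/12}+3n\,e^{-4\epsilon^2n}\le\tfrac12.
\end{equation}
For fixed $\gamma$ and $\epsilon\ge n^{-1/3}$, it holds for all large $n$.

\begin{theorem}\label{t_lower}
Let $0<\epsilon\le1/10$, $0<\gamma<1$ and $1\le\ell\le N$, and assume~\eqref{e_large}. For an estimator with $N$ products, let $\mathcal{T}$ be the event that at least $\gamma n$ coordinates are each touched by at most $\ell$ vectors. Then there is a matrix $\M{A}\in\An$ with
\[
\Prob\big[\mathcal{T}\text{ and }\err\le\epsilon\big]\le\frac{3000\,e^\ell M}{\gamma^3n},\qquad M\equiv3\ell\binom N\ell\bigg(1+160\,\epsilon\sqrt{\frac{N}{\gamma\ell}}\bigg)^{\ell-1}.
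\]
If the estimator uses only sign vectors, the same holds with $M\equiv3^\ell\binom N\ell$.
\end{theorem}

\begin{proof}
We may assume $\gamma n\ge8M$, since the bound exceeds one otherwise. Set
\[
z\equiv\frac{\gamma}{16n},\qquad R^2\equiv\frac{4N}{\gamma n},\qquad\rho^2\equiv\frac{\ell}{1600\,n\epsilon^2},\qquad\nu\equiv\max\{1,R/\rho\}.
\]

\paragraph{1. A random matrix.}
A \emph{signed matching} is a symmetric matrix $\M{E}$ with zero diagonal, elements in $\{-1,0,1\}$, and at most one nonzero element per row. Let $|\M{E}|$ be its number of edges. Draw $\M{E}$ with probability proportional to $z^{|\M{E}|}$. Let $\M{D}$ be diagonal with independent $\mathcal{N}(0,\nu^2)$ elements $d_i$. With $\M{D}$, $\M{E}$ and $\M{W}$ independent, set
\[
\M{B}\equiv\M{D}+5\epsilon\M{E},\qquad\M{A}\equiv\M{B}+\M{W}.
\]
Let $\mathcal{G}$ be the event that
\[
|\M{E}|\le\frac{\gamma n}{4},\qquad\max_i|w_{ii}|\le\epsilon,\qquad\max_i\sum_{j\ne i}w_{ij}^2\le\frac14.
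\]
On $\mathcal{G}$ the offdiagonal row norms of $\M{A}$ are at most $5\epsilon+1/2\le1$, so $\M{A}\in\An$.

Any $k$ given signed edges are all present with probability at most $z^k$, because deleting them is injective and divides the weight by $z^k$. There are at most $n^2$ signed edges. For $k=\lceil\gamma n/4\rceil$ this gives
\[
\Prob[|\M{E}|\ge k]\le(en^2z/k)^k\le(e/4)^k\le e^{-\gamma n/12}.
\]
Gaussian and chi-square tail bounds show that the other two conditions fail with probabilities at most $2ne^{-4\epsilon^2n}$ and $ne^{-n/2}$. Hence \eqref{e_large} implies $\Prob[\mathcal{G}]\ge1/2$.

\paragraph{2. Joint density.}
Fix the seed of the estimator, so that its output is a function of $T$. The matrix $\M{B}$ determines $\M{D}$ and $\M{E}$. As reference measure for $\M{B}$, use Lebesgue measure for $\M{D}$ times counting measure for $\M{E}$. For $T$, use $\mu$. By Lemma~\ref{l_lik}, the joint density has the form
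\[
\pi(\M{B},T)=z^{|\M{E}|}\exp\big(L_T(\M{B})-\Gamma_T(\M{B})\big),\qquad\Gamma_T(\M{B})\equiv\frac{\|\D{\M{B}}\|_F^2}{2\nu^2}+4n\|\Pi\M{B}\|_F^2,
\]
where $L_T$ is affine and $\Gamma_T$ is a quadratic form. For any vector $\M{v}$,
\[
\|\Pi(\M{v}\M{v}^\top)\|_F^2=\|\M{v}\|_2^4-\|\M{Q}\M{v}\|_2^4\le2\|\M{v}\|_2^2\,\|\M{P}\M{v}\|_2^2.
\]
Since $5\epsilon\le1$, this gives
\begin{equation}\label{e_cost}
\Gamma_T(5\epsilon\,\M{v}\M{v}^\top)\le\frac{\sum_kv_k^4}{2\nu^2}+200\,n\epsilon^2\,\|\M{v}\|_2^2\,\|\M{P}\M{v}\|_2^2.
\end{equation}

\paragraph{3. Switching.}
Fix $T$. Let $\M{p}_i\equiv\M{P}\M{e}_i$ and $r_i\equiv\max\{\|\M{p}_i\|_2,\rho\}$. For $i<j$ define
\[
\M{v}_{ij}\equiv\sqrt{r_j/r_i}\;\M{e}_i-\sqrt{r_i/r_j}\;\M{e}_j,\qquad\M{V}_{ij}\equiv5\epsilon\,\M{v}_{ij}\M{v}_{ij}^\top.
\]
These depend on $T$ only. Suppose that $i$ and $j$ are unmatched in $\M{E}$. Then each of the two \emph{switches} $\M{B}\mapsto\M{B}\pm\M{V}_{ij}$ adds a signed edge $\{i,j\}$ to $\M{E}$ and translates $\M{D}$. It is injective and preserves the reference measure. In the product of the two new densities, the terms linear in $\M{V}_{ij}$ cancel. The arithmetic-geometric mean inequality therefore gives
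\begin{equation}\label{e_pm}
\pi(\M{B}+\M{V}_{ij},T)+\pi(\M{B}-\M{V}_{ij},T)\ge2z\,e^{-\Gamma_T(\M{V}_{ij})}\,\pi(\M{B},T).
\end{equation}

Let $\mathcal{S}$ be the event $\max_k|d_k-\widehat a_{kk}|\le2\epsilon$, and apply the switches only to matrices $\M{B}$ in $\mathcal{S}$. A switch moves $d_i$ or $d_j$ by at least $5\epsilon$, and it moves no $d_k$ with $k\ne i,j$. After the switch, the set $\{k:|d_k-\widehat a_{kk}|>2\epsilon\}$ is thus a nonempty subset of $\{i,j\}$. Exactly one edge of the new matching meets this set. That edge and its sign identify the switch, so \emph{different switches have disjoint images}.

Integrate \eqref{e_pm} over those $\M{B}$ in $\mathcal{S}$ for which $i$ and $j$ are unmatched, sum over $i<j$, and integrate over $T$. By disjointness, the left side contributes at most the total mass of $\pi$. Hence
\begin{equation}\label{e_switch}
1\ge2z\;\E\bigg[1_{\mathcal{S}}\sum_{i<j\text{ unmatched}}e^{-\Gamma_T(\M{V}_{ij})}\bigg].
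\end{equation}

\paragraph{4. Counting pairs.}
Suppose that $\mathcal{T}$ holds and $|\M{E}|\le\gamma n/4$. At most $\gamma n/2$ coordinates are matched. Since $\sum_i\|\M{p}_i\|_2^2\le N$, at most $\gamma n/4$ coordinates have $\|\M{p}_i\|_2>R$. This leaves a set $I$ of at least $\gamma n/4$ coordinates that are unmatched, are touched at most $\ell$ times, and have $\|\M{p}_i\|_2\le R$. We split $I$ into at most $M$ cells, so that any $i<j$ in the same cell satisfy
\begin{equation}\label{e_close}
\|\M{v}_{ij}\|_2^2\,\|\M{P}\M{v}_{ij}\|_2^2\le8\rho^2.
\end{equation}
We use the identity $\M{p}_i=\M{X}(\M{X}^\top\M{X})^\dagger\M{X}^\top\M{e}_i$.

For sign vectors, group the coordinates by their rows of $\M{X}$. There are at most $3^\ell\binom N\ell$ possible rows. Equal rows give $\M{p}_i=\M{p}_j$, so $\M{P}\M{v}_{ij}=\M{0}$.

For general vectors, one cell consists of all $i\in I$ with $\|\M{p}_i\|_2\le\rho$. In this cell $\M{v}_{ij}=\M{e}_i-\M{e}_j$, and \eqref{e_close} follows. If other coordinates remain, then $\theta\equiv\rho/R<1$. Each remaining $\M{p}_i$ lies in one of the $\binom N\ell$ subspaces spanned by $\ell$ columns of $\M{X}(\M{X}^\top\M{X})^\dagger$. The unit sphere of a subspace of dimension $k\le\ell$ is covered by balls of radius $\theta$ around the points of a maximal $\theta$-separated subset. The balls of radius $\theta/2$ around these points are disjoint and lie in a spherical shell, so their number is at most
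\[
\frac{(1+\theta/2)^k-(1-\theta/2)^k}{(\theta/2)^k}\le2\ell\,(1+2/\theta)^{\ell-1}.
\]
Assign each remaining $i$ to a ball that contains $\M{p}_i/r_i$. Since $2/\theta=160\epsilon\sqrt{N/(\gamma\ell)}$, there are at most $M$ cells in all. Two coordinates in the same ball satisfy
\[
\|\M{v}_{ij}\|_2^2\,\|\M{P}\M{v}_{ij}\|_2^2=(r_i^2+r_j^2)\,\Big\|\frac{\M{p}_i}{r_i}-\frac{\M{p}_j}{r_j}\Big\|_2^2\le2R^2\cdot4\theta^2=8\rho^2,
\]
which proves~\eqref{e_close}.

For $i,j\in I$, both $r_i/r_j$ and $r_j/r_i$ are at most $\nu$. Thus \eqref{e_cost} and \eqref{e_close} give $\Gamma_T(\M{V}_{ij})\le1+\ell$ for pairs in the same cell. By convexity and $|I|\ge2M$, the number of such pairs is at least
\[
\frac{|I|}{2}\Big(\frac{|I|}{M}-1\Big)\ge\frac{|I|^2}{4M}\ge\frac{\gamma^2n^2}{64M}.
\]

\paragraph{5. Conclusion.}
Substituting into \eqref{e_switch} yields
\[
\Prob[\mathcal{S}\cap\mathcal{T}\cap\mathcal{G}]\le\frac{512\,e^{\ell+1}M}{\gamma^3n}.
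\]
This holds for every seed, and so on average over the seed. On $\mathcal{G}$, an error of at most $\epsilon$ implies $\mathcal{S}$, because $a_{ii}=d_i+w_{ii}$. Divide by $\Prob[\mathcal{G}]\ge1/2$ and use $1024e<3000$. The claimed bound then holds on average over the distribution of $\M{A}$ given $\mathcal{G}$. Hence it holds for some $\M{A}\in\An$.
\end{proof}

\subsection{Necessary sampling amounts}\label{s_amount}
Sparse vectors force the event $\mathcal{T}$ unless there are many of them.

\begin{corollary}\label{c_lower}
For $0<\gamma,\delta<1$ there is a constant $C=C(\gamma,\delta)>1$ with the following property. Let $0<\epsilon\le1/10$ and $\ell\ge1$, and assume~\eqref{e_large}. If $n\ge C^\ell s^{(3\ell-1)/2}$, then
\[
\NR>(1-\gamma)(\ell+1)\,\frac{n}{\lceil n/s\rceil}.
\]
If $n\ge C^\ell s^\ell$, then the same bound holds for $\NS$.
\end{corollary}

\begin{proof}
Suppose that an estimator uses no more than this number of products. Its vectors have at most $(1-\gamma)(\ell+1)n$ nonzero elements in total, so $\mathcal{T}$ always holds. Append zero vectors until $N=2\ell s$. Then
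\[
\binom N\ell\le(2es)^\ell,\qquad1+160\,\epsilon\sqrt{N/(\gamma\ell)}\le24\sqrt{s/\gamma}.
\]
Theorem~\ref{t_lower} bounds the success probability on some $\M{A}\in\An$ by $C_0^\ell s^{(3\ell-1)/2}/n$, or by $C_0^\ell s^\ell/n$ for sign vectors, where $C_0\ge1$ depends only on $\gamma$. Choose $C>C_0/(1-\delta)$.
\end{proof}

The proof uses sparsity only through the total number of nonzero elements. Mixing dense and sparse vectors with the same average density therefore does not help.

For completeness, we record what the same argument gives when sparsity plays no role.

\begin{lemma}\label{l_dense}
If $0<\epsilon\le1/10$ and \eqref{e_large} holds with $\gamma=1/2$, then $200\,\epsilon^2\NR\ge\ln((1-\delta)n/e)$.
\end{lemma}

\begin{proof}
Repeat steps 1--3 above with $\nu=1$ and the switches $\M{B}\mapsto\M{B}\pm5\epsilon\,\M{e}_i\M{e}_i^\top$, $1\le i\le n$. These add no edge. Their images are disjoint, because after the switch only $d_i-\widehat a_{ii}$ exceeds $2\epsilon$ in magnitude, and its sign is that of the switch. By \eqref{e_cost}, convexity, and $\sum_i\|\M{p}_i\|_2^2\le N$,
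\[
1\ge2\,\E\Big[1_{\mathcal{S}}\sum_{i=1}^ne^{-1-200n\epsilon^2\|\M{p}_i\|_2^2}\Big]\ge2n\,e^{-1-200\epsilon^2N}\,\Prob[\mathcal{S}].
\]
An estimator that attains $\NR$ has $\Prob[\mathcal{S}]\ge(1-\delta)\Prob[\mathcal{G}]\ge(1-\delta)/2$.
\end{proof}

\section{Minimal sampling amounts}\label{s_sharp}
We combine the bounds, first for a fixed error (Theorem~\ref{t_main}) and then for an error that may decrease with $n$ (Corollary~\ref{c_order}).

\begin{theorem}\label{t_main}
Fix $0<\epsilon\le1/10$ and $0<\delta<1$. Let $n\to\infty$ and $s=s(n)\to\infty$.
\begin{enumerate}
\item[(a)] For every fixed integer $\ell\ge2$,
\begin{align*}
\NS&\sim\ell s&&\text{if}\quad s^{\ell-1}\ll n\ll s^{\ell},\\
\NR&\sim\ell s&&\text{if}\quad s^{(3\ell-4)/2}\ll n\ll s^{(3\ell-1)/2}.
\end{align*}
\item[(b)] If $\ln s\ll\ln n$, then
\[
\NS\sim\frac{s\ln n}{\ln s},\qquad\NR\sim\frac23\,\frac{s\ln n}{\ln s}.
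\]
\end{enumerate}
These asymptotic amounts are attained by nonadaptive estimators for $\NS$, and by estimators with two rounds of products for $\NR$.
\end{theorem}

\begin{proof}
Abbreviate $\Lambda\equiv\ln n/\ln s$. Fix $0<\gamma<1/2$, which we let tend to zero at the end. In (a), $\Lambda$ is bounded. In (b), $\Lambda\to\infty$, and $(C\ln s)^{O(\Lambda)}=n^{o(1)}$ for every constant $C$.

\paragraph{1. Lower bounds.}
In all cases $s\ll n$, so $n/\lceil n/s\rceil\sim s$. For (a), Corollary~\ref{c_lower} applies with $\ell-1$ in place of $\ell$ once $n$ is large. For (b), it applies with $\ell=\lfloor(1-\gamma)\Lambda\rfloor$ for $\NS$, and with $\ell=\lfloor\frac23(1-\gamma)\Lambda\rfloor$ for $\NR$. Indeed, the right side of its hypothesis is then at most $n^{1-\gamma+o(1)}$.

\paragraph{2. Upper bounds for sign vectors.}
We use Theorem~\ref{t_score}, whose estimator takes $\ell s$ products. For (a), choose $r=1$ and $h=\ell$. The failure probability is $O(ns^{-\ell})\to0$.

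For (b), choose $\ell=\lceil(1-\gamma)^{-2}\Lambda\rceil$ and $h=\lceil2/\gamma\rceil$, and let $r$ be the largest odd integer not exceeding $\gamma\ell+1$. Then $\ell-r+1\ge(1-\gamma)\ell$ and $h(r+1)/2\ge\ell$. The failure probability is at most
\[
2nC^\ell s^{-(1-\gamma)\ell}\le n^{1-1/(1-\gamma)+o(1)}\to0.
\]

\paragraph{3. Upper bounds for general vectors.}
Let $\omega\to\infty$ with $\omega\le\ln s$. In Theorem~\ref{t_verify} take $\eta=\omega/\sqrt s$ and $b=\lceil s/\omega\rceil$, and let $\ell'$ be the least odd integer not below $8\ln n/\ln(b\epsilon^2)$. Its hypotheses hold for large $n$. Round 2 costs $O(s\Lambda/\omega)=o(s\Lambda)$ products, and the failure probability is at most
\[
n\,2^\ell\,(64\omega/\epsilon^3)^{q}\,s^{-(3q-1)/2}+\frac{16\,\ell}{(\ell-q+1)\,\omega}+\frac1n.
\]
For (a), choose $q=\ell$. All three terms tend to zero if $\omega$ grows slowly enough.

For (b), choose $\omega=\ln s$, $q=\lceil\frac23(1+\gamma)\Lambda\rceil$ and $\ell=\lceil(1+\gamma)q\rceil$. The first term is at most $n^{-\gamma+o(1)}$, and the second is at most $16(1+1/\gamma)/\omega$. The number of products is $(\frac23(1+\gamma)^2+o(1))s\Lambda$.
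\end{proof}

The thresholds in (a) contain no logarithmic factors. For instance, $\NR\sim2s$ when $n^{2/5}\ll s\ll n$, whereas $\NR\sim3s$ when $n^{1/4}\ll s\ll n^{2/5}$.

\begin{corollary}\label{c_order}
Fix $0<\delta<1$ and $\kappa>0$. There are constants $c_1,c_2>0$ such that the following holds for all large $n$. Let $n^{-1/3}\le\epsilon\le1/10$ and $1\le s\le n$, and set
\[
\Phi\equiv\frac{\ln n}{\epsilon^2}+\frac{s\ln n}{\ln(2s)}.
\]
Then $\NS\ge\NR\ge c_1\Phi$. If $s\le\epsilon^{-2}$ or $s\ge\epsilon^{-2-\kappa}$, then also $\NS\le c_2\Phi$.
\end{corollary}

\begin{proof}
Lemma~\ref{l_dense} gives the first term of the lower bound. For the second, take $C=C(1/2,\delta)$ from Corollary~\ref{c_lower}, and let $\ell\ge0$ be the largest integer with $(Cs^{3/2})^\ell\le n$. Then $\ell+1>\ln n/\ln(Cs^{3/2})$, so it suffices to show $\NR\ge(\ell+1)s/4$.

For $\ell\ge1$ this follows from Corollary~\ref{c_lower} and $n/\lceil n/s\rceil\ge s/2$. For $\ell=0$, note that fewer than $s/2$ products always leave a coordinate untouched. If $\M{A}$ is diagonal with independent Gaussian elements of large variance, the estimate for that coordinate is accurate with probability less than $1-\delta$.

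For the upper bound, use Theorem~\ref{t_catoni} if $s\epsilon^2\le16$. Otherwise the hypothesis gives $s\epsilon^2\ge s^{\kappa/(2+\kappa)}$, and by Lemma~\ref{l_pass}(iii) the medians of $O(\ln n/\ln s)$ full Rademacher passes suffice.
\end{proof}

\section{Conclusion and future work}
For $s\le\epsilon^{-2}$, the loss of accuracy reported in~\cite{HIS} can be avoided: sparse sign vectors achieve the sampling amount~\eqref{e_dense} up to a constant factor. For fixed $\epsilon\le1/10$ and growing $s$, every estimator pays for sparsity, and Theorem~\ref{t_main} gives the price to leading order away from the thresholds. Our lower bounds concern absolute errors in the worst case over $\An$, and the constants in the nonasymptotic bounds are not optimized.

Three questions remain. First, for $\epsilon^{-2}<s<\epsilon^{-2-\kappa}$, Theorem~\ref{t_catoni} and Corollary~\ref{c_order} leave a gap of a factor $O(\ln s)$. Second, we do not know whether a nonadaptive estimator can attain the constant $2/3$. Third, one could bound the offdiagonal one-norms of the rows instead of their two-norms. This excludes the Gaussian matrix in section~\ref{s_lower}, and random magnitudes may then save more than a third of the products.

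\end{document}
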